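# Nearly Optimal Projections for Two Clusters With Unequal Covariances

Claude

*Autonomous unpublished manuscript*

This article studies how well two groups can be separated by a projection chosen without labels. The projection index is computed from a cubic equation in the third and fourth cumulants. We assume that the projections of each group have bounded kurtosis and satisfy Pearson's skewness–kurtosis inequality with a fixed margin. It is shown that the population maximizer of the index then attains the largest Fisher ratio up to an additive constant. The constant does not depend on the dimension, the mixing proportion, the means, or the covariance matrices. On a class of this kind, no rule based on four moments can make the loss tend to zero. For well-separated elliptical groups the maximizer is an admissible linear direction, and for normal groups the loss never exceeds $3+2\sqrt3$. We also find the worst-case efficiency of the extreme kurtosis directions of Peña and Prieto. For normal groups with mixing proportion $\alpha$ and separation tending to infinity, it equals $\max\{0,1-9(1-2\alpha)^2\}$.

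KEY WORDS: Admissible linear rule; Fisher ratio; Heteroscedastic mixture; Kurtosis; Projection pursuit; Skewness.

## 1. INTRODUCTION

Consider multivariate observations that come from two populations. When the labels are known, Fisher's discriminant gives the projection with the largest ratio of between-group to within-group variance. When they are not, projection pursuit (Friedman and Tukey 1974; Huber 1985) replaces this ratio by an index computed from the pooled data. We would like to know how much separation is lost in the replacement.

Peña and Prieto (2001) took the kurtosis coefficient as the index. Their main theorem is a first-order equation for the extreme directions of any two-component mixture with finite fourth moments. For elliptical components the equation has the algebraic form of the admissible linear rules of Anderson and Bahadur (1962). For normal components with a common covariance matrix it yields Fisher's direction, except at two mixing proportions. With unequal covariance matrices, two questions are left open: (i) admissibility depends on the signs of the multipliers in the equation, and these are not determined; and (ii) a first-order equation does not say whether its solutions separate the groups.

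Later work on moment indices has mostly assumed equal or proportional covariance matrices. Tyler, Critchley, Dümbgen, and Oja (2009) and Peña, Prieto, and Viladomat (2010) obtained Fisher's subspace from eigenvectors, for elliptical mixtures with proportional scatter. Loperfido (2013) used skewness. Radojičić, Nordhausen, and Virta (2021) showed that a combination of squared skewness and squared excess kurtosis, like that of Jones and Sibson (1987), finds Fisher's direction at every mixing proportion in the homoscedastic normal model. Sampling and computational properties are studied by Wang, Yan, and Díaz (2020), Davis, Díaz, and Wang (2021), and Grozavescu and Girolami (2026).

Arbitrary covariance matrices have been treated under normality. The algorithm of Brubaker and Vempala (2008) finds a separating hyperplane in polynomial time, under a separation requirement that grows as the smaller weight decreases. Kalai, Moitra, and Valiant (2010) and Hardt and Price (2015) estimated all the parameters from six moments, using the normal form of the components.

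In this article, we return to the general setting of Peña and Prieto's theorem and replace the first-order equation by a global guarantee. The components may be skewed and may have unrelated shapes and covariance matrices. Under two bounds on their standardized moments, we obtain a direction whose Fisher ratio is within a constant of the best one, uniformly in the dimension and the mixing proportion. To our knowledge, no such guarantee was available for a moment index.

The guarantee requires a change of index. We prove that, even for normal components, the kurtosis directions are certain to retain a positive fraction of a large Fisher ratio only when the mixing proportion lies strictly between $1/3$ and $2/3$. The cubic that defines our index is classical. It is the moment equation for two univariate normals with a common variance (Cohen 1967; Lindsay 1989), and Hardt and Price (2015) used its root as an upper bound when the variances differ. What is new here is its two-sided comparison with the Fisher ratio and the analysis of its maximizer.

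Section 2 gives the general result, specializes it to elliptical and normal mixtures, and shows that the order of the loss is optimal. Section 3 determines the efficiency of the kurtosis directions. Section 4 comments on the use of the index with data. The longer derivations are in the Appendixes.

## 2. A CRITERION FOR THE PROJECTIONS

Let $X\in\mathbb R^p$, $p\ge2$, have distribution $\alpha_1F_1+\alpha_2F_2$, where $\alpha_1=1-\alpha$, $\alpha_2=\alpha$, and $0<\alpha<1$. Throughout, the $F_i$ have finite fourth moments, distinct means $\mu_i$, and positive definite covariance matrices $V_i$. Write

$$\delta=\mu_2-\mu_1,\qquad \beta=\alpha_1\alpha_2,\qquad \theta=1-2\alpha,\qquad W=\alpha_1V_1+\alpha_2V_2,$$

so that $\theta^2+4\beta=1$, and let $\|d\|^2=d'Wd$. The Fisher ratio of a direction $d\neq0$ and its maximum are

$$J(d)=\frac{\beta(d'\delta)^2}{\|d\|^2},\qquad J^*=\beta\,\delta'W^{-1}\delta .$$

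By Chebyshev's inequality, cutting $d'X$ midway between the projected means misclassifies with probability at most $4\beta/J(d)$.

We call $d$ *admissible* if it is proportional to $(\lambda_1V_1+\lambda_2V_2)^{-1}\delta$ with $\lambda_1,\lambda_2>0$. Such a direction is the unique minimizer of $\lambda_1d'V_1d+\lambda_2d'V_2d$ for fixed $d'\delta$, so neither projected variance can be reduced without increasing the other. For normal populations these directions give admissible linear rules (Anderson and Bahadur 1962).

To define the index, let $z=d'X$ have variance $T$, cumulants $\kappa_3$ and $\kappa_4$, skewness $s$, and kurtosis $\gamma$. Let $Y$ be the largest real root of

$$P(y)=2y^3+\kappa_4y-\kappa_3^2 .$$

Since $P(0)\le0$, we have $Y\ge0$. Since $P(y)/y$ is strictly increasing for $y>0$,

$$\operatorname{sign}P(y)=\operatorname{sign}(y-Y),\qquad y>0. \tag{1}$$

Regressing $z^2$ on $1$ and $z$ gives Pearson's inequality in the form

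$$P(T)/T=T^2(\gamma-s^2-1)=\min_q E\,q(z)^2\ge0, \tag{2}$$

where $q$ ranges over monic quadratics. Hence $Y<T$ unless $z$ takes only two values. The index is

$$I(d)=\frac{Y}{T-Y}.$$

It depends only on $s$ and $\gamma$, so it is affine invariant and needs no labels. By (1) it is continuous, and it is smooth wherever it is positive because the root is then simple.

Some restriction on the components is needed, since a component with a two-point projection would itself look like two perfect clusters. Let $s_i(d)$ and $\gamma_i(d)$ be the skewness and kurtosis of $z$ under $F_i$. For $g>0$, we say that the mixture belongs to $\mathcal M(K,g)$ if

$$\gamma_i(d)\le K,\qquad \gamma_i(d)-s_i(d)^2-1\ge g\qquad\text{for } i=1,2\text{ and all }d\neq0 .$$

These conditions are unchanged by separate invertible affine transformations of the components. By compactness of the sphere, they hold for some $K$ and $g$ whenever both components have densities. If the components have unimodal projections, one may take $g=64/125$ (Klaassen, Mokveld, and van Es 2000).

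**Theorem 1.** There is a constant $C$, depending only on $K$ and $g$, such that the following hold for every mixture in $\mathcal M(K,g)$.

(a) For all $d\ne0$, $|I(d)-J(d)|\le C\big(1+\sqrt{J(d)}\big)$.

(b) Every maximizer $\hat d$ of $I$ satisfies $J(\hat d)\ge J^*-C$.

(c) If $J^*\ge C$, the maximizer is unique up to scale. For any value of $J^*$, a stationary point of $I$ with $I(d)\ge C$ is the unique global maximizer up to scale.

The proof uses two lemmas, established in Appendix A. The first excludes large values of the index on poor directions. The second describes the index on good directions, which we scale to lie in the hyperplane $H=\{d:\sqrt\beta\,d'\delta=1\}$. On $H$ we have $J(d)=\|d\|^{-2}$.

**Lemma 1.** In $\mathcal M(K,g)$, $1+I(d)\le C_1(1+J(d))$ for all $d\neq0$, where $C_1=64K(K+2)^2/g$.

**Lemma 2.** There are $\varepsilon,C_2>0$, depending only on $K$, with the following property. For every mixture in $\mathcal M(K,g)$, on the convex set $H_\varepsilon=\{d\in H:\|d\|\le\varepsilon\}$,

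$$1/I(d)=\|d\|^2+R(d),$$

where $R$ is smooth and its directional derivatives satisfy $|\partial_h^jR(d)|\le C_2\|d\|^{3-j}\|h\|^j$ for $j=0,1,2$.

*Proof of Theorem 1.* Decrease $\varepsilon$ so that $C_2\varepsilon\le1/2$. On $H_\varepsilon$ the function $1/I$ is then strictly convex, and

$$\tfrac12\|d\|^2\le 1/I(d)\le\tfrac32\|d\|^2. \tag{3}$$

Put $L=C_1(1+\varepsilon^{-2})$. If $J(d)\le\varepsilon^{-2}$, Lemma 1 gives $I(d)<L$. Otherwise $d$ can be scaled into $H_\varepsilon$, where $|I-J|=IJ|R|\le2C_2\sqrt J$. This proves (a). It also shows that every direction with $I(d)\ge L$ can be scaled into the relative interior of $H_\varepsilon$.

If a stationary point has $I(d)\ge L$, then it and all global maximizers lie in $H_\varepsilon$ after scaling. By strict convexity they coincide.

Now let $d^*$ be the point of $H$ with the smallest norm, so that $J^*=\|d^*\|^{-2}$, and suppose $J^*\ge2L$. Then $d^*\in H_\varepsilon$, and (3) gives $I(d^*)\ge L$. Any maximizer $\hat d$ is therefore a stationary point with $I(\hat d)\geq L$, which completes (c). Scaling $\hat d$ into $H_\varepsilon$ and using (3) again,

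$$\|\hat d\|^2\le3\|d^*\|^2. \tag{4}$$

The vector $h=\hat d-d^*$ is parallel to $H$ and $W$-orthogonal to $d^*$. Hence

$$h'W\hat d=\|h\|^2,\qquad J^*-J(\hat d)=\frac{\|h\|^2}{\|d^*\|^2\|\hat d\|^2}. \tag{5}$$

Stationarity gives $2\|h\|^2=-\partial_hR(\hat d)\le C_2\|\hat d\|^2\|h\|$. By (4) and (5), $J^*-J(\hat d)\le3C_2^2/4$. If instead $J^*<2L$, then (b) holds for any $C\ge2L$. ∎

The ratio $J(d)/J^*$ is the squared cosine of the $W$-angle between $d$ and Fisher's direction. Part (b) thus bounds the squared sine of this angle by $C/J^*$.

For sharper statements we need the cumulants of the projection. Choose the sign of $d$ so that $\Delta=d'\delta\ge0$. Let $\sigma_i^2=d'V_id$, and let $c_{ji}$ be the $j$th cumulant of $z$ under $F_i$. Define

$$b=\beta\Delta^2,\qquad v=\beta(\sigma_2^2-\sigma_1^2),$$

$$A=\sqrt\beta\sum_i\alpha_ic_{3i},\qquad B=\beta^{3/2}(c_{32}-c_{31}),\qquad D=\beta\sum_i\alpha_ic_{4i}.$$

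Then $T=b+\|d\|^2$ and, as shown in Appendix A,

$$\begin{aligned}\sqrt\beta\,\kappa_3&=\sqrt b\,(\theta b+3v)+A,\\ \beta\kappa_4&=(\theta^2-2\beta)b^2+6\theta bv+3v^2+4\sqrt b\,B+D.\end{aligned}\tag{6}$$

For elliptical components the loss tends to zero, and the multipliers in the first-order equation are positive.

**Corollary 1.** Let $F_1$ and $F_2$ be elliptical, possibly with different generators, and with marginal kurtosis at most $K$. There is a constant $C$, depending only on $K$, such that whenever $J^*>C$ the maximizer of $I$ is unique up to scale and admissible. More precisely,

$$\hat d\propto(\lambda_1\alpha_1V_1+\lambda_2\alpha_2V_2)^{-1}\delta,\qquad|\lambda_i-1|\le C/J^*,\qquad J(\hat d)\ge J^*-C/J^* .$$

*Proof.* Here $s_i=0$, and $\gamma_i$ does not depend on $d$. A spherical vector is a radius times an independent uniform unit vector, so Jensen's inequality gives $\gamma_i\ge3p/(p+2)\ge3/2$. Theorem 1 therefore applies with $g=1/2$.

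Put $w_i=\alpha_i\sigma_i^2$ and $w=w_1+w_2=\|d\|^2$. Then $A=B=0$ and

$$v=\alpha_1w_2-\alpha_2w_1,\qquad D=\alpha_2(\gamma_1-3)w_1^2+\alpha_1(\gamma_2-3)w_2^2. \tag{7}$$

By (A.1) and (A.2) in Appendix A, on $H_\varepsilon$ the function $1/I$ is a smooth function of $(w_1,w_2)$ with partial derivatives $\lambda_i=1+O(w)$. The implied constants depend only on $K$. At $\hat d$, (4) gives $w\le3/J^*$, and the Lagrange condition on $H$ is the stated equation.

With $h$ as in (5), this condition and the Cauchy–Schwarz inequality give

$$\|h\|^2=\sum_i(1-\lambda_i)\alpha_i\,h'V_i\hat d\le\max_i|1-\lambda_i|\,\|h\|\,\|\hat d\|.$$

By (5), $J^*-J(\hat d)\le J^*\max_i(1-\lambda_i)^2=O(1/J^*)$. ∎

For normal components we can give an explicit constant, valid at every separation. The left inequality below is the bound of Hardt and Price (2015).

**Theorem 2.** Let $F_1$ and $F_2$ be normal, and put $c_0=3+2\sqrt3$. For all $\alpha$, $V_1$, $V_2$, and $d\neq0$,

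$$J(d)\le I(d)\le J(d)+c_0, \tag{8}$$

and no smaller constant can replace $c_0$ in (8). Hence every maximizer of $I$ satisfies $J(\hat d)\ge J^*-c_0$. If $V_1=V_2$, then $I=J$ and $\hat d$ is Fisher's direction.

*Proof.* Scale $d$ so that $\|d\|=1$. Then $b=J$, $T=b+1$, and $A=B=D=0$. If $b=0$, then $\kappa_3=0$ and $\kappa_4\ge0$, so $I=0$. Suppose $b>0$. From (6),

$$\beta P(y)=(y-b)\left[\tfrac12(1-\theta^2)\,y(y+b)+(\theta b+3v)^2\right]-6v^2y. \tag{9}$$

Thus $P(b)\le0$, with equality when $v=0$. By (1), $I\ge J$, with equality when $v=0$.

Now fix $y=b+\tau$, where $\tau=c_0/(b+1+c_0)$. Then $y/(T-y)=b+c_0$, so it suffices to show that (9) is nonnegative. Exchanging the labels if necessary, assume $v>0$. By (7), $v\le\alpha_1=(1+\theta)/2$, so $v\le1$ and $2v-1\le\theta\le1$. Since $y>b$, the right side of (9) is concave in $\theta$, and only the two endpoints need to be checked.

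From $c_0(c_0-6)=3$ we obtain

$$S:=\tau(b+3)^2-6y=\frac{(c_0-6)(b-c_0)^2}{b+1+c_0}\ge0 .$$

At $\theta=1$, the right side of (9) is $\tau(b+3v)^2-6v^2y\ge v^2S$. At $\theta=2v-1$, writing $r=(1-v)/v\ge0$, it is

$$v^2\left[S+\tau r^2b^2+2\tau r\,(b^2+3b\tau+\tau^2-3b)\right].$$

The last parenthesis is nonnegative if $b\ge3$. If $b<3$, then $\tau>3/5$, and the parenthesis is at least $b(5\tau-3)>0$. This proves (8), and then $J(\hat d)\ge I(\hat d)-c_0\ge J^*-c_0$.

For sharpness, take $b=c_0$ and let $\alpha\to0$ and $w_1\to0$, so that $\theta,v\to1$. The polynomial (9) tends to a nonconstant linear function, whose root is $b+\tau$ because $S=0$. Since $Y\in[0,T]$, it follows that $Y\to b+\tau$ and $I-J\to c_0$. ∎

In view of Corollary 1, one might hope that a better index would make the loss in Theorem 1(b) vanish as $J^*\to\infty$. The next result shows that this is impossible, even with all the joint moments up to order four. Its proof is in Appendix B.

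**Theorem 3.** For $p=2$ and $\alpha=1/2$, there are pairs of mixtures in $\mathcal M(24,1/9)$ with the following properties. The two mixtures have the same moments up to order four and the same, arbitrarily large, value of $J^*$. Every direction $d$ satisfies $J(d)\le J^*-3/32$ for at least one of them.

## 3. THE EFFICIENCY OF THE KURTOSIS DIRECTIONS

Peña and Prieto (2001) used $2p$ directions. Each of the first $p$ maximizes the kurtosis among projections uncorrelated with the preceding ones, and the other $p$ are built in the same way by minimization. We call their population versions, computed with global optimizers, the *kurtosis directions*. The statements below hold however ties are broken.

For normal components, (6) can be rewritten as

$$\beta\kappa_4=3(\theta b+v)^2-\omega b^2,\qquad \omega=2(1-3\beta)=\tfrac12(1+3\theta^2). \tag{10}$$

When $\theta\neq0$, a difference of variances can either cancel or reinforce the term $\theta b$. Both extremes of the kurtosis can therefore be drawn away from the separating direction. The size of this effect is governed by

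$$e(\alpha)=\max\{0,\;1-9(1-2\alpha)^2\}.$$

**Theorem 4.** Fix $\alpha\in(0,1)$.

(a) Let $1/3<\alpha<2/3$. Along any sequence of elliptical mixtures with bounded component kurtosis and $J^*\to\infty$, a direction $d$ of minimum kurtosis is eventually admissible. It satisfies

$$d\propto(\lambda_1\alpha_1V_1+\lambda_2\alpha_2V_2)^{-1}\delta,\qquad\lambda_1\to3\alpha-1,\qquad\lambda_2\to2-3\alpha,$$

and $\liminf J(d)/J^*\ge e(\alpha)$.

(b) For every $\epsilon>0$, there are normal mixtures in $\mathbb R^3$ with $J^*\to\infty$ for which all the kurtosis directions have $J\le(e(\alpha)+\epsilon)J^*$. If $\alpha\notin[1/3,2/3]$, the mixtures can be chosen so that all these ratios $J$ remain bounded.

(c) Let $|\alpha-1/2|>1/\sqrt{12}$. For every $\epsilon>0$, there are a dimension $p$ and normal mixtures in $\mathbb R^p$ with $J^*\to\infty$ for which all $2p$ kurtosis directions have $J\le\epsilon$.

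*Proof.* Put $a_1=3\alpha-1$, $a_2=2-3\alpha$, and $\Gamma=\beta\gamma-(1-3\beta)$. On $H$, (6) and (7) give

$$\Gamma=\frac{2(a_1w_1+a_2w_2)+\alpha_2\gamma_1w_1^2+\alpha_1\gamma_2w_2^2-(1-3\beta)w^2}{(1+w)^2}. \tag{11}$$

In case (a) we have $a_i\ge0$, and $\alpha_2w_1^2+\alpha_1w_2^2\ge\beta w^2$ by the Cauchy–Schwarz inequality. Hence

$$\Gamma\ge c/(1+J)^2,\qquad c=(3+\min_i\gamma_i)\beta-1 .$$

By continuity this also holds when $d'\delta=0$. The constant $c$ is bounded away from zero because $\gamma_i\ge3/2$ and $\beta>2/9$.

Since $\Gamma(d^*)\to0$, any minimizer has $J\to\infty$, that is, $w\to0$. Its Lagrange condition on $H$ is the stated equation, with $\lambda_i=\frac12\partial\Gamma/\partial w_i\to a_i$. For later use, note that this equation also holds for normal components with $\alpha=1/3$, where $c=1/3$.

Kantorovich's inequality states that a symmetric matrix $N$ with eigenvalues between two positive numbers $\lambda_1$ and $\lambda_2$ satisfies

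$$\frac{(x'Nx)^2}{(x'x)(x'N^2x)}\ge\frac{4\lambda_1\lambda_2}{(\lambda_1+\lambda_2)^2}.$$

Take $N=W^{-1/2}(\lambda_1\alpha_1V_1+\lambda_2\alpha_2V_2)W^{-1/2}$ and $x=W^{1/2}d$. The left side is $J(d)/J^*$, and the right side tends to $4a_1a_2=e(\alpha)$. This proves (a). The mixtures for (b) and (c) are constructed in Appendix C. ∎

The worst-case limiting efficiency of the best kurtosis direction is thus $.91$ at $\alpha=.45$, $.64$ at $\alpha=.4$, and zero for $\alpha\le1/3$. By Theorem 2, that of the single direction $\hat d$ is one for every $\alpha$. The range in (c) is the one in which maximum kurtosis finds Fisher's direction when the covariance matrices are equal.

Adding squared skewness to squared excess kurtosis does not remove the difficulty. At the end of Appendix C we give a balanced normal example in which every such index has maximizers with bounded $J$, although $J^*\to\infty$.

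## 4. THE USE OF THE INDEX WITH DATA

*Remark 1.* Theorem 1 does not require densities, so $F_1$ and $F_2$ may be the empirical distributions of the two groups in a sample. If these satisfy the bounds defining $\mathcal M(K,g)$, the maximizer of the sample index has a sample Fisher ratio within $C$ of that of the discriminant computed with the labels.

*Remark 2.* Evaluating $I$ requires only the projected cumulants and the solution of one cubic. Where $Y>0$, its derivatives follow from

$$\nabla Y=\frac{2\kappa_3\nabla\kappa_3-Y\nabla\kappa_4}{6Y^2+\kappa_4}.$$

By Theorem 1(c), a local solution with a sufficiently large index is global. Local maxima with a small index are not excluded, and we make no claim about the cost of finding a good starting point.

*Remark 3.* The constants in Theorem 1 and Corollary 1 have not been optimized, so these results are informative only for well-separated groups. All the results concern two components. Theorem 4 concerns the projection directions, and not the later reassignment steps of Peña and Prieto's algorithm.

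## APPENDIX A: PROOF OF LEMMAS 1 AND 2

We first derive (6). Let $\Lambda_i(t)$ be the formal cumulant series of $z$ under $F_i$, and let $\Lambda=\Lambda_2-\Lambda_1$. A Bernoulli($\alpha$) variable has second, third, and fourth cumulants $\beta$, $\beta\theta$, and $\beta(1-6\beta)$. Up to order $t^4$, the cumulant series of the mixture is therefore

$$\alpha_1\Lambda_1+\alpha_2\Lambda_2+\beta\Lambda^2/2+\beta\theta\Lambda^3/6+\beta(1-6\beta)\Lambda^4/24 .$$

Collecting the coefficients of $t^3$ and $t^4$, and using $1-6\beta=\theta^2-2\beta$, gives (6).

*Proof of Lemma 1.* Let $m_i=d'\mu_i$ and $\zeta=(z-m_i)/\sigma_i$. Under $F_i$, the second-moment matrix of $(1,\zeta,\zeta^2)$ has determinant $\gamma_i-s_i^2-1\ge g$ and trace at most $K+2$. Its smallest eigenvalue is thus at least $\ell=g/(K+2)^2$. A monic quadratic can be written as $q(z)=q(m_i)+\sigma_iq'(m_i)\zeta+\sigma_i^2\zeta^2$, so

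$$E\,q(z)^2\ge\ell\sum_i\alpha_i\left[q(m_i)^2+\sigma_i^2q'(m_i)^2+\sigma_i^4\right].$$

Label the components so that $\alpha_1\sigma_1^2\ge\|d\|^2/2$. Applying the Cauchy–Schwarz inequality to $\Delta^2=q(m_2)-q(m_1)-\Delta q'(m_1)$ gives

$$\Delta^4\le\left[\alpha_2q(m_2)^2+\alpha_1q(m_1)^2+\alpha_1\sigma_1^2q'(m_1)^2\right]\frac{1+2J}{\beta}.$$

With $M_4=\beta\Delta^4+\sum_i\alpha_i\sigma_i^4$, it follows from (2) that

$$T^2(\gamma-s^2-1)\ge\ell M_4/(1+2J).$$

The inequality $(x+y)^4\le8(x^4+y^4)$ gives $\gamma T^2\le8KM_4$.

Finally, $P$ is convex on $[0,\infty)$, so $P(T)\le P'(T)(T-Y)$, where $P'(T)=(\gamma+3)T^2\le4\gamma T^2$. Therefore

$$1+I=\frac{T}{T-Y}\le\frac{4\gamma}{\gamma-s^2-1}\le\frac{32K(1+2J)}{\ell}\le C_1(1+J).\qquad∎$$

*Proof of Lemma 2.* The functions $v,A,B,D$ are homogeneous polynomials in $d$ of degrees $2,3,3,4$. Because $\beta\le\alpha_i$ and $s_i^2\le K$,

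$$|v|\le\|d\|^2,\qquad|A|,|B|\le\sqrt K\,\|d\|^3,\qquad|D|\le(K+2)\|d\|^4 .$$

By polarization, a form of degree $m$ bounded by $c\|d\|^m$ comes from a symmetric multilinear form of norm at most $c\,m^m/m!$. The $j$th directional derivative of each of these forms is therefore $O(\|d\|^{m-j}\|h\|^j)$, with constants depending only on $K$.

Write $x=(v,A,B,D)$. On $H$ we have $b=1$, and $\beta P(y)$ equals

$$Q(y,\theta,x)=2\beta y^3+(\theta^2-2\beta+6\theta v+3v^2+4B+D)\,y-(\theta+3v+A)^2 .$$

With $\beta=(1-\theta^2)/4$, this is a polynomial in $(y,\theta,x)$. At $(1,\theta,0)$ it satisfies

$$Q=0,\qquad\partial_yQ=4\beta+\theta^2=1,\qquad\partial_vQ=0 .$$

These identities hold also at $\theta=\pm1$, which is what makes the result uniform in $\alpha$.

By the implicit function theorem and compactness, there is an absolute constant $r_0>0$ such that $Q$ has a smooth root $\psi(\theta,x)\in[1/2,3/2]$, with $\psi(\theta,0)=1$, on a neighborhood of $[-1,1]\times\{|x|\le r_0\}$. The function $\chi=1/\psi-1$ has bounded derivatives up to order two on this compact set. Since $\chi=\partial_v\chi=0$ at $x=0$,

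$$\chi=O(v^2+|A|+|B|+|D|),\qquad\partial_v\chi=O(|x|). \tag{A.1}$$

Choose $\varepsilon\le1$, depending only on $K$, so that $\|d\|\le\varepsilon$ implies $|x|\le r_0$. By (1), $P$ has at most one positive root, so $Y=\psi$ on $H_\varepsilon$. As $T=1+\|d\|^2$,

$$1/I=\|d\|^2+R(d),\qquad R(d)=(1+\|d\|^2)\,\chi(\theta,x(d)). \tag{A.2}$$

By (A.1), the chain rule, and the bounds on the forms, $\chi(\theta,x(d))$ is $O(\|d\|^3)$, its first directional derivative is $O(\|d\|^2\|h\|)$, and its second is $O(\|d\|\,\|h\|^2)$. Multiplication by $1+\|d\|^2$ preserves these orders. ∎

## APPENDIX B: TWO MIXTURES WITH THE SAME FOUR MOMENTS

We prove Theorem 3. For $0<\rho\le1/4$ and $j\in\{-1,0,1\}$, let $z_j=1+j\rho$ and

$$h_{-1}=\frac{2+\rho}{8(1-\rho)},\qquad h_0=-\frac12,\qquad h_1=\frac{2-\rho}{8(1+\rho)}.$$

Direct calculation gives $|h_j|\le1/2$ and

$$\sum_jh_jz_j=\sum_jh_jz_j^3=0,\qquad\sum_jh_j=\frac{3\rho^2}{4(1-\rho^2)}.$$

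Give the point $(\xi,j,u)\in\{-1,1\}\times\{-1,0,1\}^2$ probability $(1\pm\xi h_ju)/18$, with one sign for each mixture. Let $X=(\xi z_j,u)'$, and let $\xi$ be the group label.

Each component is an affine image of a law for $(j,u)$ whose density with respect to the uniform law lies in $[1/2,3/2]$. Take a linear form in $(j,u)$ with unit variance under the uniform law. Under that law it is symmetric, has kurtosis at least $3/2$, and is bounded by $\sqrt3$. Under either component its variance therefore lies in $[1/2,3/2]$, and the minimum in (2) is at least $1/4$. Hence $\gamma_i\le(2\sqrt3)^2/(1/2)=24$ and $\gamma_i-s_i^2-1\ge1/9$.

The perturbation $\pm\xi h_ju$ can affect $E(X_1^kX_2^l)$ only when $k$ is odd, and its effect is then proportional to $\sum_jh_jz_j^k$. Thus all moments up to order four agree with those of the unperturbed law. In particular, the covariance matrix is $\operatorname{diag}(T_1,2/3)$, where $T_1=1+2\rho^2/3$. Also,

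$$\delta/2=E(\xi X)=(1,\pm\phi)',\qquad\phi=\frac{\rho^2}{6(1-\rho^2)} .$$

For $d=(d_1,d_2)'$ it follows that

$$\frac{J(d)}{1+J(d)}=\frac{(d_1\pm\phi d_2)^2}{T_1d_1^2+2d_2^2/3},\qquad\frac{J^*}{1+J^*}=\frac1{T_1}+\frac{3\phi^2}2 .$$

Hence $J^*\ge3/(2\rho^2)$, which is unbounded as $\rho\to0$.

Given $d$, choose the sign for which $\pm d_1d_2\le0$. The first ratio is then at most $\max(1/T_1,3\phi^2/2)=1/T_1$. On $[1/T_1,1)$ the derivative of $x/(1-x)$ is at least $9/(4\rho^4)$. Therefore

$$J^*-J(d)\ge\frac{9}{4\rho^4}\cdot\frac{3\phi^2}{2}\ge\frac3{32}.\qquad∎$$

## APPENDIX C: UNFAVORABLE MIXTURES FOR THE KURTOSIS DIRECTIONS

We prove parts (b) and (c) of Theorem 4. For $\alpha=1/2$ there is nothing to prove, so by symmetry assume $\alpha<1/2$, that is, $\theta>0$.

We specify a normal mixture by $\delta$, $W$, and $G=\beta(V_2-V_1)$. The matrices $V_1=W-G/\alpha_1$ and $V_2=W+G/\alpha_2$ are positive definite exactly when $-\alpha W\prec G\prec(1-\alpha)W$. Below, $\mathbf I$ is the identity matrix and $e_1,e_2,\dots$ are the coordinate vectors.

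*The limiting problem.* Write $\mathbb R^{2m+1}=\operatorname{span}(e_1)\oplus E_+\oplus E_-$, where $E_\pm$ are coordinate subspaces of dimension $m$. For $0<\eta<1$, take

$$\sqrt\beta\,\delta=\sqrt\eta\,e_1,\qquad W=\mathbf I-\eta e_1e_1',\qquad G=\operatorname{diag}(0,\nu_+\mathbf I_m,\nu_-\mathbf I_m), \tag{C.1}$$

with $\nu_\pm\in(-\alpha,1-\alpha)$. Then $X$ has identity covariance matrix and $J^*=\eta/(1-\eta)$. For a Euclidean unit vector $d$, put $t=(d'e_1)^2$, so that $J(d)=\eta t/(1-\eta t)$. By (10), as $\eta\to1$ the function $\beta\kappa_4$ converges uniformly on the sphere to

$$f(d)=3(\theta t+d'Gd)^2-\omega t^2 .$$

The kurtosis directions form two orthonormal bases, and the values of $t$ in each basis add up to one. Every limit of such bases is obtained by successive optimization of $f$. Indeed, a unit vector orthogonal to the first $j$ limiting directions is a limit of unit vectors orthogonal to the first $j$ approximating ones. By compactness, it suffices to bound $t$ for the successive optimizers of $f$.

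On $\operatorname{span}(e_1)\oplus E_\pm$, the function $f$ equals $f_\nu(t)$ with $\nu=\nu_\pm$. This quadratic and its stationary point are

$$f_\nu(t)=3\big(\nu+(\theta-\nu)t\big)^2-\omega t^2,\qquad t_\nu=\frac{3\nu(\theta-\nu)}{\omega-3(\theta-\nu)^2}.$$

*The maximizers.* Suppose $|\nu_-|<\nu_+<\theta$. For fixed $t<1$, $f$ is largest exactly on $\operatorname{span}(e_1)\oplus E_+$. For $\nu_+$ close to $\theta$, $f_{\nu_+}$ is strictly concave, and $t_+=t_{\nu_+}$ is positive and as small as we wish. The maximizers of $f$ are then the unit vectors of that subspace with $t=t_+$. Every vector of the maximizing basis consequently has $t\le\max(t_+,1-t_+)<1$.

*Part (b) for $\alpha<1/3$.* At $\nu=-\alpha$ we have $f_\nu'(1)=2-6\alpha>0$. Take $m=1$, and choose $\nu_-\in(-\alpha,0)$ with $f'_{\nu_-}(1)>0$. Since $\alpha<\theta$, we can choose $\nu_+$ as above.

No minimizer of $f$ has $t=1$. None has $t=0$ either, because $f\ge0$ there, whereas $f_{\nu_-}<0$ at the point $t_0=|\nu_-|/(\theta+|\nu_-|)$ where its first term vanishes. By compactness, the first minimizing direction has $t$ bounded away from $0$ and $1$. All vectors of both bases thus have $t$ bounded away from $1$, and their Fisher ratios stay bounded as $\eta\to1$.

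*Part (b) for $1/3\le\alpha<1/2$.* Choose $l_1\in(a_1,1/2)$, and put $l_2=1-l_1$ and $\nu_i=(l_i+1-6\beta)/(3\theta)$. Since $a_1<l_i<a_2$, we have $-\alpha<\nu_i<1-\alpha$. The number $\nu_-=\nu_1l_2+\nu_2l_1$ satisfies

$$\tfrac12(1-3\theta^2)+3\theta\nu_-=2l_1l_2\in\big(\tfrac12(1-9\theta^2),\tfrac12\big),$$

so $|\nu_-|<\theta$. Choose $\nu_+$ as above, and let $n\to\infty$ in the mixtures

$$W=\mathbf I_3,\qquad G=\operatorname{diag}(\nu_1,\nu_2,\nu_+),\qquad\delta=n\delta_0,\qquad\delta_0=(\sqrt{l_1},\sqrt{l_2},0)' .$$

After $X$ is standardized, $G$ converges to its compression to $\delta_0^\perp$, which has eigenvalues $\nu_-$ and $\nu_+$. The limiting problem is again $f$, with $\delta_0$ in place of $e_1$. The three maximizing directions therefore have bounded Fisher ratios.

By the Lagrange condition obtained from (11), the first minimizing direction converges, in the original coordinates, to that of $M^{-1}\delta_0$, where

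$$M=a_1\alpha_1V_1+a_2\alpha_2V_2=(6\beta-1)\mathbf I+3\theta G .$$

This matrix is positive definite and diagonal, with first two entries $l_1$ and $l_2$. Hence

$$\frac{J}{J^*}\to\frac{(\delta_0'M^{-1}\delta_0)^2}{\delta_0'M^{-2}\delta_0}=4l_1l_2>0 .$$

In particular this direction has $t\to1$, so the other two minimizing directions have $J\to0$. Since $4l_1l_2\to e(\alpha)$ as $l_1\downarrow a_1$, part (b) follows.

*Part (c).* The assumption is equivalent to $3\theta^2>\omega$. In (C.1), take $\nu_-<0$ close to zero and $\nu_+$ as above. Then $f_{\nu_-}$ is strictly convex, and $t_-=t_{\nu_-}$ exceeds $t_0$ and is as small as we wish.

For $t\le t_0$ we have $f\ge-\omega t_0^2=f_{\nu_-}(t_0)>f_{\nu_-}(t_-)$. For $t\ge t_0$ we have $f\ge f_{\nu_-}(t)$, with equality exactly on $\operatorname{span}(e_1)\oplus E_-$. The minimizers of $f$ are therefore the unit vectors of that subspace with $t=t_-$.

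Choose $m\ge1/\min(t_+,t_-)$. Consider either basis, and suppose that its first $j\ge0$ vectors optimize $f$ over the whole sphere. If $1-jt_\pm\ge t_\pm$, their orthogonal complement in $\operatorname{span}(e_1)\oplus E_\pm$ has dimension $m+1-j\ge2$. On its unit sphere, $t$ takes every value in $[0,1-jt_\pm]$, so the next vector also optimizes $f$ over the whole sphere. If instead $1-jt_\pm<t_\pm$, all the remaining vectors have $t<t_\pm$.

By induction, all $2p$ limiting directions have $t\le\max(t_+,t_-)$. Taking $t_\pm<\epsilon/(1+\epsilon)$ and $\eta$ close to one proves (c). ∎

*Combinations of squared cumulants.* Finally, take $\alpha=1/2$ and $p=2$, with $\delta$ and $W$ as in (C.1), $G=\operatorname{diag}(0,\nu)$, and $1/6<\nu^2<1/4$. By (6), the limit of $(\kappa_3^2,\kappa_4^2)$ as $\eta\to1$ is $(0,4)$ at $e_1$ and $(0,144\nu^4)$ at $e_2$, where $144\nu^4>4$. The limit of $\kappa_3^2$ is positive for $0<t<1$. Thus no nonzero combination of $\kappa_3^2$ and $\kappa_4^2$ with fixed nonnegative weights is maximized at $\pm e_1$ in the limit. By uniform convergence, its maximizers have bounded Fisher ratios although $J^*\to\infty$.
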